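# The Second-Order Bayes Risk of Linearly Parameterized Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit problem whose arms form the unit sphere in $\mathbb R^r$, $r\ge2$, with standard normal errors and expected rewards that are linear in a normal random vector $Z$. Rusmevichientong and Tsitsiklis proved that the optimal $T$-period Bayes risk has order $r\sqrt T$. We prove that, for every fixed $r$ and every nondegenerate normal prior, it equals
$$(r-1)\sqrt T+\Theta(\log T).$$
Our lower and upper bounds on the coefficient of $\log T$ both have the form $\mathbb E[1/\|Z\|]\,\big(r^3/192+O(r^{8/3})\big)$, so their ratio tends to one with the dimension. The lower bound shows that a nearly optimal policy must meet a sequence of exploration deadlines, at times of order $T/\log T$. The upper bound comes from a policy that nearly follows these deadlines while steering the average of its past arms toward the direction of the posterior mean.

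## 1. Introduction

The multiarmed bandit problem, which goes back to Thompson (1933), asks how much reward must be given up in order to learn which action is best. In a linearly parameterized bandit, the arms are vectors and their expected rewards are inner products with one unknown vector. Each observation is then informative about every arm.

The main result of Rusmevichientong and Tsitsiklis (2010) concerns the unit sphere, standard normal errors, and the prior $N(0,I_r/r)$. They show that for $T\ge r^2$ the optimal Bayes risk lies between $0.006\,r\sqrt T$ and a constant multiple of $r\sqrt T$. This paper identifies the leading term of that risk exactly and then studies the next term.

The second term has a simple origin. To first order, a unit of information has the same cost whether it is acquired by a few large deviations from the best arm or by many small ones. The curvature of the sphere adds a fourth-order cost, which favors slow exploration. On the other hand, a nearly optimal policy must end with a posterior of a very particular shape, and its control over that shape weakens as observations accumulate. This favors early exploration. The two effects balance when exploration lasts for order $T/\log T$ periods.

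### 1.1 The Model

Let $r\ge2$ and $n=r-1$. In period $t$, a policy chooses a unit vector $U_t\in\mathbb R^r$ and observes
$$X_t=U_t'Z+W_t .$$
The errors $W_t$ are independent standard normal variables, independent of $Z$. The prior is $Z\sim N(\mu_0,P_0^{-1})$, with $P_0$ positive definite. A policy may depend on the prior and on the horizon $T$, and it may randomize. We write $\mathcal F_t$ for the history through period $t$, including any random seed, and $\mathbb E_t$ for expectation given $\mathcal F_t$. Put
$$\rho=\|Z\|,\qquad V=Z/\rho,\qquad m=\mathbb E[1/\rho],\qquad L=\tfrac14\log T .$$
The best arm is $V$. The Bayes risk of a policy $\psi$ and the optimal Bayes risk are
$$\mathrm{Risk}(T,\psi)=\mathbb E\sum_{t=1}^T\rho\,(1-U_t'V),\qquad \mathrm{Risk}^*(T)=\inf_\psi \mathrm{Risk}(T,\psi).$$
Since $Z$ has a bounded density and $r\ge2$, we have $\Pr\{\rho\le x\}=O(x^2)$ as $x\to0$. Hence $\mathbb E[\rho^{-q}]<\infty$ for $q<2$.

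The posterior at time $t$ is $N(\mu_t,P_t^{-1})$, where
$$P_t=P_0+\sum_{s\le t}U_sU_s',\qquad M_t:=P_t\mu_t=P_0\mu_0+\sum_{s\le t}U_sX_s .$$
Let $\lambda_{t,1}\ge\dots\ge\lambda_{t,r}$ be the eigenvalues of $P_t$, with orthonormal eigenvectors $e_{t,i}$. The coordinates of $\mu_t,Z,V$ in this basis are $\mu_{t,i},Z_{t,i},V_{t,i}$. When $t=T$, we omit $t$ from these doubly indexed symbols. Let $\bar T=\operatorname{tr}P_T=T+\operatorname{tr}P_0$.

In the proofs, $O(\cdot)$, $o(\cdot)$ and their in-probability versions $O_P(\cdot)$, $o_P(\cdot)$ refer to $T\to\infty$ with $r$ and the prior fixed. The symbol $\tilde O(\cdot)$ also hides a fixed power of $L$. The letter $C$ denotes an absolute constant that may change from line to line.

### 1.2 Potential Applications

The model covers the sequential tuning of a linear response under a quadratic constraint. Suppose the arms are $Hu$ with $\|u\|=1$ and $H$ invertible, and the errors have variance $\sigma^2$. Replacing $Z$ by $H'Z/\sigma$ gives the model above, with the risk divided by $\sigma$. Our results therefore apply to the boundary of every centered ellipsoid and to every noise level.

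### 1.3 Related Literature

Much of the literature concerns the order of the regret. Dani et al. (2008) and Abbasi-Yadkori et al. (2011) obtain $r\sqrt T$ up to logarithmic factors for general sets of arms. Zhang et al. (2025) give bounds for ellipsoids that match up to universal constants. Wang (2026) proves the bound $288\,r\sqrt T$ for every compact subset of the unit ball when the parameter has norm at most one.

The closest result on our problem is due to Zhu et al. (2026, Theorem 6). For normal priors they prove the lower bound $\sqrt{2/\pi}\,(r-1)\sqrt T-O(1)$. We know of no earlier result on the second-order term.

Sharp constants are available in some neighboring models. Lai (1987) treats the Bayes risk with finitely many arms. Singhvi et al. (2026) treat random candidate arms with a horizon proportional to the dimension. Gradina (2026) finds the leading $\sqrt T$ constant in a scalar probing model, together with a logarithmic term caused by an imposed cap on the probe variance. In that model only injected probes are informative, whereas in ours every arm played is. Second-order efficiency in sequential design was studied by Keener (1984) for a finite parameter space.

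Our proofs build on several known ideas:

- The division of the risk into exploration and estimation along $r-1$ directions comes from Rusmevichientong and Tsitsiklis (2010, Lemma 2.2). Zhu et al. (2026) balance such terms by the arithmetic–geometric mean inequality.
- We apply the identity of Stein (1981) to the posterior, as in Weng and Woodroofe (2000).
- Our change of measure is a variant of the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011), with an indefinite matrix in place of a precision matrix.
- Our policy estimates $\|Z\|$ before fixing the amount of exploration, as does that of Zhang et al. (2025). Its repeated linear corrections are in the spirit of the feedback codes of Schalkwijk and Kailath (1966).

### 1.4 Contributions and Organization

Section 2 proves the lower bounds, and Section 3 gives the policy and the upper bound. Table 1 compares the results with earlier ones.

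| | Lower bound | Upper bound |
|---|---|---|
| Rusmevichientong and Tsitsiklis (2010) | $0.006\,r\sqrt T$ | $Cr\sqrt T$ |
| Zhu et al. (2026), Theorem 6 | $\sqrt{2/\pi}\,(r-1)\sqrt T-O(1)$ | |
| This paper, first term | $(r-1)\sqrt T$ | $(r-1)\sqrt T$ |
| This paper, second term | $\frac{(r-1)^3}{192}\,m\log T$ | $\big(\frac{r^3}{192}+Cr^{8/3}\big)\,m\log T$ |

*Table 1: Bounds on the optimal Bayes risk on the unit sphere. The first row is for the prior $N(0,I_r/r)$. Our bounds hold up to $o(\log T)$.*

## 2. Lower Bounds

This section proves the following theorem. Let $c_0=\frac12\mathbb E[\rho]\operatorname{tr}P_0+2n\sqrt{\operatorname{tr}P_0}$.

**Theorem 2.1 (Lower Bounds).**

*(a) For every $T\ge1$, we have $\mathrm{Risk}^*(T)\ge n\sqrt T-8n^2m-c_0$. For the prior $N(0,I_r/r)$, this gives $\mathrm{Risk}^*(T)\ge(r-1)\sqrt T-17r^2$.*

*(b) For every nondegenerate normal prior,*
$$\liminf_{T\to\infty}\frac{\mathrm{Risk}^*(T)-(r-1)\sqrt T}{\log T}\ \ge\ \frac{(r-1)^3}{192}\,m .$$

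The Bayes risk is an average of regrets, so the same bounds hold for the worst-case regret over values of $Z$.

Define the amount of exploration and the fourth-order cost by
$$\Xi_t=\sum_{s\le t}\big(1-(U_s'V)^2\big),\qquad Q=\frac\rho2\sum_{t\le T}(1-U_t'V)^2=\frac\rho8\sum_{t\le T}\|U_t-V\|^4 .$$
For $|c|\le1$ we have $1-c=\frac12(1-c^2)+\frac12(1-c)^2$ and $1-c^2\le2(1-c)$. Therefore
$$\sum_{t\le T}\rho(1-U_t'V)=\frac{\rho\,\Xi_T}2+Q,\qquad Q\ge\frac\rho8\sum_{t\le T}\big(1-(U_t'V)^2\big)^2\ge\frac{\rho\,\Xi_T^2}{8T}. \tag{1}$$
Expanding in the eigenbasis of $P_t$ gives
$$Y_t:=\operatorname{tr}P_t-V'P_tV=\sum_{i=2}^r\big\{\lambda_{t,i}+(\lambda_{t,1}-\lambda_{t,i})V_{t,i}^2\big\}. \tag{2}$$
The definition of $P_t$ shows that $\Xi_t\le Y_t\le\Xi_t+\operatorname{tr}P_0$.

The first lemma computes the posterior mean of $\rho Y_T$. For $i\ge2$, let
$$K_i=(\lambda_1-\lambda_i)(1-V_i^2),\qquad J_i=(\lambda_1-\lambda_i)\,\mu_i\,\mathbb E_T[V_i].$$

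**Lemma 2.2 (Exploration and Estimation).** *With probability one,*
$$\mathbb E_T[\rho Y_T]=\sum_{i=2}^r\left\{\mathbb E_T\Big[\rho\lambda_i+\frac{K_i}{\rho\lambda_i}\Big]+J_i\right\},$$
*and*
$$(\lambda_1-\lambda_i)\,\mu_i^2\,\mathbb E_T\Big[\frac{Z_1^2}{(\rho+|\mu_i|)^3}\Big]\ \le\ J_i\ \le\ 2\bar T\mu_i^2\,\mathbb E_T[1/\rho].$$

*Proof.* Given $\mathcal F_T$, the coordinates $Z_i$ are independent with laws $N(\mu_i,1/\lambda_i)$. Let $f_i(z)=z_i/\|z\|$, so that $\partial_if_i(z)=(\|z\|^2-z_i^2)/\|z\|^3$. Gaussian integration by parts gives
$$\mathbb E_T[\rho V_i^2]=\mathbb E_T[Z_if_i(Z)]=\mu_i\mathbb E_T[V_i]+\frac1{\lambda_i}\mathbb E_T\Big[\frac{1-V_i^2}\rho\Big].$$
Substituting in (2) proves the identity.

By symmetry, $\mathbb E_T[f_i(Z-\mu_ie_i)]=0$. Hence
$$\mathbb E_T[V_i]=\mathbb E_T\big[f_i(Z)-f_i(Z-\mu_ie_i)\big].$$
On the segment joining these two points, $\partial_if_i\ge Z_1^2/(\rho+|\mu_i|)^3$, which gives the lower bound. The upper bound follows from the elementary inequality
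$$\Big\|\frac z{\|z\|}-\frac w{\|w\|}\Big\|\le\frac{2\|z-w\|}{\|z\|} \tag{3}$$
(Rusmevichientong and Tsitsiklis, 2010, Lemma 3.5). ∎

Completing the square now isolates the leading term.

**Lemma 2.3 (Risk Decomposition).** *Let*
$$D=\frac12\sum_{i=2}^r\mathbb E\left[\frac{(\rho\lambda_i-\sqrt{K_i})^2}{\rho\lambda_i}+J_i\right]\ge0 .$$
*Every policy satisfies*
$$\mathrm{Risk}(T,\psi)\ge n\sqrt T+D+\mathbb E Q-n\sqrt{32\,m\,\mathbb EQ}-c_0 .$$

*Proof.* By (1) and Lemma 2.2, the risk is at least
$$\sum_{i\ge2}\mathbb E\sqrt{K_i}+D+\mathbb EQ-\tfrac12\mathbb E[\rho]\operatorname{tr}P_0 .$$
By (2),
$$0\le\bar T-K_i=\sum_{j\ge2}\lambda_j+\lambda_i+(\lambda_1-\lambda_i)V_i^2\le2Y_T. \tag{4}$$
It follows that
$$\sqrt{K_i}\ge K_i/\sqrt{\bar T}\ge\sqrt T-2\,\Xi_T/\sqrt T-2\sqrt{\operatorname{tr}P_0}.$$
Finally, (1) and the Cauchy–Schwarz inequality give $\mathbb E[\Xi_T]/\sqrt T\le\mathbb E\sqrt{8Q/\rho}\le\sqrt{8m\,\mathbb EQ}$. ∎

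Consider policies indexed by a sequence of horizons $T\to\infty$. We call them *efficient* if their risk is at most $n\sqrt T+O(L)$. The next lemma shows that efficiency nearly determines the final posterior.

**Lemma 2.4 (The Final Posterior).** *Efficient policies satisfy $\mathbb EQ=O(L)$ and, for $i\ge2$,*
$$\rho\lambda_i=\sqrt T\,\big(1+O_P(T^{-1/4}L^{1/2})\big),\qquad \mu_i^2=O_P(L/T).$$
*Moreover, if $t=T$, or if $t=\lfloor uT/L\rfloor$ for a fixed $u>0$, then*
$$\lambda_{t,1}=t+O_P(\sqrt T),\qquad 1-V_{t,1}^2=O_P(\sqrt T/t).$$

*Proof.* Lemma 2.3 gives $D+\mathbb EQ=O(L)$. By (1), $\mathbb E[\rho\,\Xi_T]=O(\sqrt T)$. The law of $\rho>0$ does not depend on $T$, so $Y_t\le Y_T=O_P(\sqrt T)$. Then (2) gives $\lambda_{t,i}=O_P(\sqrt T)$ for $i\ge2$, and also the last two assertions.

By (4), $\sqrt{K_i}=\sqrt T+O_P(1)$. Markov's inequality and $D=O(L)$ give $(\rho\lambda_i-\sqrt{K_i})^2=O_P(L\sqrt T)$. This proves the estimate for $\lambda_i$. In the same way, the lower bound on $J_i$ gives
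$$(\lambda_1-\lambda_i)\,\mu_i^2\,\frac{\rho^2V_1^2}{(\rho+|\mu_i|)^3}=O_P(L).$$
Here $(\lambda_1-\lambda_i)/T$ and $V_1^2$ tend to one in probability, and $|\mu_i|\le\mathbb E_T[\rho]=O_P(1)$. Thus $\mu_i^2=O_P(L/T)$. ∎

To see how early a policy must prepare for this posterior, we use a change of measure. It formally subtracts a multiple of the identity from the prior precision. The resulting matrix is indefinite, but its one-step predictive variances stay positive as long as its signature does not change.

**Lemma 2.5 (Change of Measure).** *Fix $t\le T$, and let $\kappa>0$ be $\mathcal F_t$-measurable. For $s\ge t$, on the event $\mathcal A_s=\{\lambda_{s,2}<\kappa<\lambda_{t,1}\}$, define*
$$\Psi_s=\sum_{i=1}^r\left\{\log\frac{\lambda_{s,i}}{|\lambda_{s,i}-\kappa|}+\frac{\kappa\,\lambda_{s,i}\,\mu_{s,i}^2}{\lambda_{s,i}-\kappa}\right\}.$$
*Then, for every policy and every $x>0$,*
$$\Pr\{\mathcal A_T\text{ occurs and }\Psi_T-\Psi_t>x\}\le e^{-x/2}.$$

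*Proof.* For an invertible symmetric matrix $H$, let
$$F(H,M)=|\det H|^{-1/2}\exp\big(\tfrac12M'H^{-1}M\big).$$
Suppose that $v=1+U'H^{-1}U>0$. The determinant lemma and the Sherman–Morrison formula give
$$\frac{F(H+UU',M+UX)}{F(H,M)}=v^{-1/2}\exp\Big\{\frac{X^2}2-\frac{(X-U'H^{-1}M)^2}{2v}\Big\}. \tag{5}$$
The right side is the ratio, at $X$, of the $N(U'H^{-1}M,v)$ density to the standard normal density.

Diagonalizing $P_s$ shows that $e^{\Psi_s/2}=F(P_s-\kappa I,M_s)/F(P_s,M_s)$. The eigenvalues of $P_s$ are nondecreasing in $s$, so $\mathcal A_{s+1}\subseteq\mathcal A_s$. Also, $\mathcal A_{s+1}\in\mathcal F_s$, because $U_{s+1}$ is $\mathcal F_s$-measurable.

On $\mathcal A_{s+1}$, both $P_s-\kappa I$ and $P_{s+1}-\kappa I$ have one positive and $n$ negative eigenvalues. The ratio of their determinants, $1+U_{s+1}'(P_s-\kappa I)^{-1}U_{s+1}$, is therefore positive. Apply (5) with $H=P_s-\kappa I$ and with $H=P_s$. We find that $e^{(\Psi_{s+1}-\Psi_s)/2}$ is a probability density evaluated at $X_{s+1}$, divided by the true conditional density of $X_{s+1}$. Its conditional mean is one.

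Thus $e^{(\Psi_s-\Psi_t)/2}\mathbf 1_{\mathcal A_s}$ is a nonnegative supermartingale, and Markov's inequality finishes the proof. ∎

**Lemma 2.6 (Exploration Deadlines).** *For efficient policies and every fixed $u>0$,*
$$\frac{\rho\,\Xi_{\lfloor uT/L\rfloor}}{\sqrt T}\ \ge\ n-\frac1u-o_P(1).$$

*Proof.* Let $t=\lfloor uT/L\rfloor$. Since $\sqrt{\lambda_{t,1}}(Z_{t,1}-\mu_{t,1})$ is standard normal, Lemma 2.4 gives $|\mu_{t,1}|=\rho+O_P(L/\sqrt T)$. Choose
$$\kappa=(1+LT^{-1/4})\,\sqrt T/|\mu_{t,1}|,$$
with $\kappa=1$ if $\mu_{t,1}=0$. By Lemma 2.4,
$$\kappa-\lambda_i=\kappa\,LT^{-1/4}(1+o_P(1))\qquad(i\ge2).$$
In particular $\Pr\{\mathcal A_T\}\to1$, and we work on this event.

We first bound $\Psi_T$ from below. For $i\ge2$, the logarithmic term is $L-\log L+o_P(1)$ and the quadratic term is $O_P(T^{-1/4})$. The terms with $i=1$ sum to at least $\kappa\mu_{T,1}^2=\kappa\|\mu_T\|^2-o_P(1)$. Hence
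$$\Psi_T\ge nL+\kappa\|\mu_T\|^2-o_P(L).$$

We next bound $\Psi_t$ from above. Let $j$ be the number of indices $i\ge2$ with $\lambda_{t,i}\ge(1-1/L)\kappa$. Since $\lambda_{t,i}\le\lambda_{T,i}$, each of these indices has a logarithmic term of at most $L+o_P(1)$. Each other index $i\ge2$ has a logarithmic term of at most $\log L$. The quadratic terms with $i\ge2$ are nonpositive. For $i=1$, the logarithmic term is $o_P(1)$ and the quadratic term is
$$\kappa\mu_{t,1}^2+\frac{\kappa^2\mu_{t,1}^2}{\lambda_{t,1}-\kappa}=\kappa\mu_{t,1}^2+\frac Tt\,(1+o_P(1)).$$
Therefore
$$\Psi_t\le jL+\kappa\mu_{t,1}^2+L/u+o_P(L).$$

Since $\mathbb E_t[(e_{t,1}'\mu_T-\mu_{t,1})^2]\le1/\lambda_{t,1}$, we also have
$$\kappa\big(\mu_{t,1}^2-\|\mu_T\|^2\big)\le\kappa\big(\mu_{t,1}^2-(e_{t,1}'\mu_T)^2\big)=O_P(\sqrt L).$$
Lemma 2.5 with $x=\sqrt L$ now gives $j\ge n-1/u-o_P(1)$. By (2), $\Xi_t\ge j(1-1/L)\kappa-\operatorname{tr}P_0$, and the result follows. ∎

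Because $j$ is an integer, the choice $u=5/4$ gives $j=n$ with probability tending to one. An efficient policy has thus acquired almost all of its information about the direction of $Z$ by period $5T/\log T$.

The cheapest way to meet the deadlines is described by the rate function
$$h_\nu(u)=\min\{\nu^2/4,\ u^{-2}\}.$$
For $\nu>0$, direct integration gives
$$\int_0^uh_\nu\ge\nu-\frac1u,\qquad \int_0^\infty h_\nu^2=\int_{2/\nu}^\infty\frac2{u^3}\Big(\nu-\frac1u\Big)du=\frac{\nu^3}6. \tag{6}$$

*Proof of Theorem 2.1.* Part (a) follows by minimizing the bound of Lemma 2.3 over $\mathbb EQ\ge0$. For the prior $N(0,I_r/r)$ we have $\operatorname{tr}P_0=r^2$, $\mathbb E\rho\le1$ and $m\le\sqrt\pi$ (Rusmevichientong and Tsitsiklis, 2010, Lemma 3.2). The stated constant follows from $8\sqrt\pi+5/2<17$.

For part (b), we may assume that the lower limit is finite. It is then attained along a sequence of efficient policies. Define
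$$\varphi(u)=\frac{\rho\sqrt T}L\big(1-(U_t'V)^2\big)\qquad\text{for }\frac{(t-1)L}T<u\le\frac{tL}T,$$
with $\varphi(u)=0$ for $u>L$, and let $\Phi(u)=\int_0^u\varphi$. Use (1), the inequality $\varphi^2\ge2\varphi h_n-h_n^2$, and Fubini's theorem to get
$$\frac QL\ge\frac1{8\rho}\int_0^\infty\varphi^2\ge\frac1{8\rho}\left\{2\int_{2/n}^\infty\frac{2\,\Phi(u)}{u^3}\,du-\frac{n^3}6\right\}.$$
For each $u\ge2/n$, Lemma 2.6 and $\Phi\ge0$ imply $\liminf\mathbb E[\Phi(u)/\rho]\ge m(n-1/u)$. Fatou's lemma and (6) then give $\liminf\mathbb EQ/L\ge mn^3/48$.

By Lemmas 2.3 and 2.4, the risk is at least $n\sqrt T+\mathbb EQ-O(\sqrt L)$. Substituting $L=\frac14\log T$ proves part (b). ∎

## 3. Matching Upper Bounds

Section 2 indicates what a policy must do. It should bring the eigenvalues $\lambda_2,\dots,\lambda_r$ close to $\sqrt T/\rho$, and it should align the leading eigenvector with the posterior mean. It should also explore at roughly the rate $h_n$. We call the policy below **Localize, Fill, and Steer (LFS)**. It is defined for all sufficiently large $T$.

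Its parameters are
$$\epsilon=\frac{r^{-1/3}}{20},\qquad \nu=n+Ar^{2/3},$$
and an absolute constant $C_0$ supplied by Lemma 3.3. Here $A$ is a sufficiently large absolute constant. Neither $C_0$ nor any constant $C$ in the proofs depends on $A$.

**Localization.** Epoch $k=1,2,\dots$ has $\ell_k=n2^k$ periods. Run as many complete epochs as fit into $\epsilon T/(\nu L)$ periods, and let $t_0$ be their total length.

Let $\tilde Z_k$ be the ordinary least squares estimate computed from epoch $k$ alone, with $\tilde Z_0=0$. Let $G_k$ be the unit vector in the direction of $\tilde Z_{k-1}$, with $G_1$ arbitrary. Define $\phi_k\in(0,\pi/4]$ by
$$\alpha_k=\max\Big\{\frac r{\sqrt{\ell_k}},\frac{n\nu L}{\sqrt T}\Big\},\qquad \sin^2\phi_k=\min\Big\{\frac12,\frac{\alpha_k}{\|\tilde Z_{k-1}\|}\Big\}.$$
In epoch $k$, play the $2n$ arms $G_k\cos\phi_k\pm f\sin\phi_k$ equally often, where $f$ ranges over an orthonormal basis of $G_k^\perp$.

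At time $t_0$, orient $e_{t_0,1}$ so that $\hat\rho:=\mu_{t_0,1}\ge0$. In this section we put
$$\kappa=\sqrt T/\hat\rho,\qquad\theta=\hat\rho\sqrt T .$$
Let $\Omega_0$ be the event that
$$\tfrac12T^{-1/3}\le\hat\rho\le2L,\qquad \frac\epsilon4\le\frac{\lambda_{t_0,i}}\kappa\le\frac12\ \ (i\ge2),\qquad \kappa\sum_{i\ge2}\mu_{t_0,i}^2\le\frac{C_0L}\epsilon .$$
If $\Omega_0$ fails, play a fixed arm in all remaining periods.

**Coordinates and controls.** From now on, use the fixed basis $(e_{t_0,i})$. Write $Z=(a,b)\in\mathbb R\times\mathbb R^n$ and $B=\sqrt\kappa\,b$. Define $N_t$, $\bar x_t$ and $S_t$ by
$$P_t=N_t\binom1{\bar x_t}\binom1{\bar x_t}'+\begin{pmatrix}0&0\\0&\kappa S_t\end{pmatrix}. \tag{7}$$
The posterior of $B$ is $N(\beta_t,S_t^{-1})$, where $\beta_t=\mathbb E_t[B]$. At time $t_0$, we have $\bar x_{t_0}=0$ and $S_{t_0}$ is diagonal.

In period $t>t_0$, the policy selects a *control* $w_t\in\mathbb R^n$ with $\kappa\|w_t\|^2<1$. It plays the unit vector in the direction $(1,x_t)$, where
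$$x_t=\bar x_{t-1}+\eta_t\sqrt\kappa\,w_t,\qquad \eta_t^2=1+\|x_t\|^2+1/N_{t-1}. \tag{8}$$
This is a quadratic equation for $\eta_t$, and we take its unique positive root.

Group the periods after $t_0$ into *blocks* of four. For $t$ in a block whose last period is $t'$, let $g_t=\sqrt T/t'$. Put
$$y_t=\sum_{s=t_0+1}^tg_sw_s .$$
The *clock* at period $t$ is $u=tL/T$. The *energy* of a set of periods is the sum of $g_t^2$ over that set. Between clock values $u<u'$, the energy is $L(1/u-1/u')+o(1)$.

The control is the sum of a filling part and a steering part, which run concurrently.

**Filling.** In a block ending at $t'$, take the first coordinate $i$ with $S_{ii}<1-\epsilon$, if there is one. In that coordinate, use the four values $(\gamma,-\gamma,\gamma,-\gamma)$, where
$$\gamma^2=\min\Big\{\frac LT\,h_\nu\Big(\frac{t'L}T\Big),\ \frac{1-\epsilon-S_{ii}}4\Big\}.$$

**Steering.** Treat the coordinates $i=1,\dots,n$ in order. Start coordinate $i$ at the first block boundary at which its predecessor is finished and the clock is at least
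$$u_i=\frac1{(1-\epsilon)\nu-i}.$$
Call $\beta_{t,i}-y_{t,i}$ the *gap*. Let $R_k=\epsilon(1-\epsilon)^k$, and let $\bar k$ be the least integer with $R_{\bar k}\le T^{-1/4}L^{-4}$. Write $d_k$ for the gap at the beginning of stage $k$.

1. *Stages $k=0,\dots,\bar k-1$.* Use the fewest blocks whose total energy $\mathcal E$ satisfies
$$\mathcal E\ge\epsilon d_k^2/R_k+\epsilon R_kL. \tag{9}$$
In each of these blocks, use the values $g_t\,(p+q,\,p+q,\,p-q,\,p-q)$ in coordinate $i$, where
$$p=\epsilon d_k/\mathcal E,\qquad q=\sqrt{\epsilon R_k/\mathcal E-p^2}.$$
The square root is real by (9).

2. *Final stage.* Use the value $g_td_{\bar k}$ in coordinate $i$ in every period. Finish at the first block boundary at which the gap is zero or has changed sign.

Steering is *abandoned* for all coordinates in any of three cases:

- $d_{\bar k}^2>L^2R_{\bar k}$ at the beginning of a final stage;
- a stage $k<\bar k$ would end after clock $1$, in which case it is not begun;
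- a final stage is unfinished at the last block boundary with clock at most $1$.

Filling continues in any case. Once both parts have stopped, $w_t=0$ and the policy repeats a single arm.

The following theorem, proved in Section 3.1, bounds the risk of this policy.

**Theorem 3.1 (Risk Under the LFS Policy).** *There is an absolute constant $C_1$ such that, for every $r\ge2$ and every nondegenerate normal prior,*
$$\limsup_{T\to\infty}\frac{\mathrm{Risk}(T,\mathrm{LFS})-(r-1)\sqrt T}{\log T}\ \le\ \Big(\frac{r^3}{192}+C_1r^{8/3}\Big)m .$$

**Corollary 3.2 (Two-Term Expansion).** *For every nondegenerate normal prior, $\mathrm{Risk}^*(T)=(r-1)\sqrt T+\Theta(\log T)$. For the prior $N(0,I_r/r)$, every limit point of*
$$\frac{\mathrm{Risk}^*(T)-(r-1)\sqrt T}{\log T}$$
*lies between $(r-1)^3/192$ and $r^3/192+C_2r^{8/3}$, where $C_2$ is an absolute constant.*

*Proof.* Combine Theorems 2.1 and 3.1. For the prior $N(0,I_r/r)$, we have $1\le m\le\sqrt\pi$. When $r\ge3$, we also have $m^2\le\mathbb E[\rho^{-2}]=r/(r-2)$. ∎

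### 3.1 Proof of Theorem 3.1

We call an event *negligible* if its probability is $O(T^{-3})=O(e^{-12L})$. A chi-square variable with $O(\log L)$ degrees of freedom is at most $CL$ outside a negligible event. Write $Q=Q_1+Q_2$, where $Q_1$ is the contribution of the periods $t\le t_0$.

The first lemma shows that localization is cheap and reliable. Its proof is in Appendix A.

**Lemma 3.3 (Localization).** *There is an absolute constant $C_0$ such that, whenever $A$ exceeds an absolute constant, the event $\Omega_0^c\cap\{\rho\ge T^{-1/3}\}$ is negligible and*
$$\mathbb EQ_1\le C\epsilon\nu^3mL+O(1).$$

On $\Omega_0$ we have $\theta\ge T^{1/6}/2$, so terms of order $\tilde O(1/\theta)$ tend to zero uniformly. The next lemma describes the effect of the controls.

**Lemma 3.4 (Effect of the Controls).** *On $\Omega_0$, for large $T$, the policy is well defined and the following statements hold for $t>t_0$.*

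*(a) $\|w_t\|^2\le3\nu^2L/T$ and $\|y_t\|^2\le2\epsilon\nu L$. Moreover, $T\sum_t\|w_t\|^4\le(\frac16+C\epsilon)\nu^3L$.*

*(b) $S_t=S_{t-1}+w_tw_t'$, and $S_t$ is diagonal at block boundaries. If $t$ is a block boundary, then given $\mathcal F_t$,*
$$\beta_{t+4}-\beta_t\sim N(0,\,S_t^{-1}-S_{t+4}^{-1}).$$

*(c) $\eta_t=1+\tilde O(1/\theta)$, $\ N_t=t\,(1+\tilde O(1/\theta))$, and $\sqrt\theta\,\bar x_t=y_t+\tilde O(1/\theta)$.*

*(d) If steering is not abandoned, then $\|S_T-I\|\le T^{-1/4}$.*

*Proof.* For large $A$,
$$(1-\epsilon)\nu-n\ge Ar^{2/3}/2>1, \tag{10}$$
so $1/\nu\le u_i<1$ for all $i$. Let $w_t^F$ and $w_t^S$ be the filling and steering parts of the control. In a stage $k<\bar k$, (9) gives $(p\pm q)^2\le2\epsilon R_k/\mathcal E\le2/L$. In a final stage, $d_{\bar k}^2\le T^{-1/4}L^{-2}$. Steering occurs only after clock $1/\nu$, so
$$\|w_t^S\|^2\le\frac{2\nu^2L}T,\qquad \|w_t^F\|^2\le\frac LT\,h_\nu\Big(\frac{tL}T\Big)\le\frac{\nu^2L}{4T}. \tag{11}$$
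Since $\kappa\le2T^{5/6}$, we have $\kappa\|w_t\|^2<1$ for large $T$.

Let $\omega_t=1/(1+\|x_t\|^2)$. Adding $U_tU_t'$ to (7) gives $N_t=N_{t-1}+\omega_t$ and
$$\bar x_t=\bar x_{t-1}+\frac{\omega_t}{N_t}(x_t-\bar x_{t-1}),\qquad \kappa S_t=\kappa S_{t-1}+\frac{\omega_tN_{t-1}}{N_t}(x_t-\bar x_{t-1})(x_t-\bar x_{t-1})'.$$
By (8), $\eta_t^2=N_t/(\omega_tN_{t-1})$. Thus
$$S_t=S_{t-1}+w_tw_t',\qquad \sqrt\theta\,(\bar x_t-\bar x_{t-1})=\frac{\sqrt T}{\eta_tN_{t-1}}\,w_t. \tag{12}$$

Filling begins by clock $\epsilon/\nu$. By (6), the amount it can add to $\operatorname{tr}S$ by clock $u_i$ is at least
$$\nu-1/u_i-\epsilon\nu/4-o(1)>i .$$
Each coordinate needs less than one unit, so coordinate $i$ is filled before it is steered. Hence $w_t^F$ and $w_t^S$ always use different coordinates. Their four-period patterns are orthogonal, so the off-diagonal increments of $S$ cancel over each block.

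All four arms of a block are determined at its start. The increment of the posterior mean is therefore conditionally normal, with covariance equal to the decrease in posterior covariance. This proves (b).

Stage $k<\bar k$ adds $\mathcal E(p^2+q^2)=\epsilon R_k$ to $S_{ii}$, taking it from $1-R_k$ to $1-R_{k+1}$. The total energy after clock $1/\nu$ is at most $\nu L+o(1)$. The final stage therefore adds at most $d_{\bar k}^2(\nu L+o(1))\le T^{-1/4}$. This proves (d), and it shows that steering adds at most $\epsilon+o(1)$ to each $S_{ii}$.

The bound on $\|w_t\|^2$ follows from (11). By the Cauchy–Schwarz inequality, the square of the steering contribution to $y_{t,i}$ is at most $\epsilon+o(1)$ times the energy spent on coordinate $i$. The filling contribution vanishes at block boundaries and is $\tilde O(1/T)$ within blocks. Summing over $i$ gives the bound on $\|y_t\|^2$. By (6) and (11),
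$$T\sum_t\|w_t\|^4\le T\sum_t\|w_t^F\|^4+C\nu^2L\sum_t\|w_t^S\|^2\le\frac{\nu^3L}6+C\epsilon\nu^3L .$$
This proves (a).

For (c), note that $N_{t_0}=t_0+O(\kappa)=t_0(1+\tilde O(1/\theta))$. Since $\eta_t\ge1$ and $N_t\ge N_{t_0}$, equation (12) and part (a) give $\|\bar x_t\|=\tilde O(\theta^{-1/2})$. Also $\sqrt\kappa\,\|w_t\|=\tilde O(\theta^{-1/2})$. By (8), both $\eta_t$ and $\omega_t$ equal $1+\tilde O(1/\theta)$, which gives the estimate for $N_t$. The coefficient of $w_t$ in (12) is thus $g_t(1+\tilde O(1/\theta))$. Since $\sum_tg_t\|w_t\|=\tilde O(1)$, part (c) follows. ∎

The main step is to show that steering ends on time. The proof shows that a coordinate needs about $L$ units of energy, which is the amount appearing in Lemma 2.6.

**Lemma 3.5 (Steering Ends on Time).** *Let $\Omega_1\subseteq\Omega_0$ be the event that steering is not abandoned and $|\beta_{T,i}-y_{T,i}|\le T^{-1/4}$ for all $i$. If $A$ exceeds an absolute constant, then $\Omega_0\setminus\Omega_1$ is negligible.*

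*Proof.* We work on $\Omega_0$.

*Initial gaps.* Let $d_0^{(i)}$ be the value of $\beta_{t,i}$ when coordinate $i$ has just been filled. By Lemma 3.4(b), this is also the gap when its steering starts. The filling schedule is determined at time $t_0$. Given $\mathcal F_{t_0}$, the differences $d_0^{(i)}-\beta_{t_0,i}$ are therefore independent centered normal variables, with variances at most $4/\epsilon$. Since $\|\beta_{t_0}\|^2\le C_0L/\epsilon$, outside a negligible event we have
$$\sum_i\big(d_0^{(i)}\big)^2\le CL/\epsilon. \tag{13}$$

*The stages $k<\bar k$.* Fix a coordinate and let $\zeta_k=d_k/\sqrt{R_k}$. Stage $k$ adds $\mathcal Ep=\epsilon d_k$ to $y_{t,i}$. Its controls in coordinate $i$ are determined at its start. It therefore adds to $\beta_{t,i}$ a conditionally centered normal variable with variance
$$\frac1{1-R_k}-\frac1{1-R_{k+1}}\le\frac{\epsilon R_k}{(1-\epsilon)^2}.$$
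Given the past, it follows that
$$\zeta_{k+1}\sim N\big(\sqrt{1-\epsilon}\,\zeta_k,\ \tau_k^2\big),\qquad \tau_k^2\le\frac\epsilon{(1-\epsilon)^3}\le\epsilon(1+4\epsilon).$$
Put $\epsilon'=\epsilon(1-3\epsilon)$. Since $\epsilon\le1/20$, we have $(1-2\epsilon\tau_k^2)^{-1}\le1+3\epsilon^2$, and so
$$\mathbb E\big[e^{\epsilon\zeta_{k+1}^2}\mid\text{past}\big]=\frac1{\sqrt{1-2\epsilon\tau_k^2}}\exp\Big\{\frac{\epsilon(1-\epsilon)\zeta_k^2}{1-2\epsilon\tau_k^2}\Big\}\le\exp\big\{\epsilon\zeta_k^2-\epsilon'\epsilon\zeta_k^2+\epsilon^2(1+5\epsilon)\big\}.$$
Consequently,
$$\exp\Big\{\epsilon\zeta_k^2+\epsilon'\sum_{j<k}\epsilon\zeta_j^2-k\epsilon^2(1+5\epsilon)\Big\}, \tag{14}$$
stopped upon abandonment, is a supermartingale. Its initial value is $\exp\{(d_0^{(i)})^2\}$.

We have $\epsilon\bar k\le L+O(\log L)$. By (13), (14) and Markov's inequality, outside a negligible event, $\zeta_{\bar k}^2=O(L)$ whenever the final stage is reached. Abandonment caused by $\zeta_{\bar k}^2>L^2$ is thus negligible.

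*The final stage.* After energy $x$ has been spent, the gap divided by $d_{\bar k}$ equals $1-x+\xi_x$, where $\xi$ is a martingale indexed by block boundaries. Its increments are conditionally normal, with variance at most twice the energy of the block. Hence $\exp\{\xi_x/2-x/4\}$ is a supermartingale. If the stage is unfinished, then $\xi_x>x-1$, which has probability at most $e^{1/2-x/4}$. The energy $\mathcal E^{\rm fin}$ spent in this stage therefore satisfies
$$\mathbb E\big[e^{\epsilon\mathcal E^{\rm fin}}\mid\text{past}\big]\le C .$$

*Total demand.* Define the demand $\mathcal D_i$ of coordinate $i$ as the sum of the right sides of (9) over all stages reached, plus $\mathcal E^{\rm fin}$. We include a stage that is reached but does not fit before clock $1$. The demand is zero if the coordinate is never started.

The right side of (9) is $\epsilon\zeta_k^2+\epsilon R_kL$, and $\sum_k\epsilon R_kL\le\epsilon L$. For a stage that does not fit, the term $\epsilon\zeta_k^2$ is covered by the first term in the exponent of (14). Thus, for large $T$,
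$$\mathbb E\big[\exp\{\epsilon'\mathcal D_i-(d_0^{(i)})^2\}\mid\text{history at the start of coordinate }i\big]\le e^{\epsilon(1+7\epsilon)L}.$$
Apply this successively to the coordinates $i,\dots,n$, using the factor one for a coordinate that is never started. By Markov's inequality and (13), outside a negligible event, for every $i$,
$$\sum_{j\ge i}\mathcal D_j\le\frac{(n-i+1)\epsilon(1+7\epsilon)L+CL/\epsilon+12L}{\epsilon'}\le\big(n-i+Cr^{2/3}\big)L. \tag{15}$$
The last step uses $\epsilon n+\epsilon^{-2}\le Cr^{2/3}$.

Suppose that steering is abandoned for lack of time. Let $i$ be the last coordinate that started at the first block boundary with clock at least $u_i$. Such an $i$ exists, because coordinate $1$ starts in this way. Steering is never idle after that start, and rounding to whole blocks wastes $o(1)$ energy in total. By (10),
$$\sum_{j\ge i}\mathcal D_j\ge L\Big(\frac1{u_i}-1\Big)-o(1)\ge\Big(n-i+\frac A2r^{2/3}-1\Big)L-o(1).$$
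For large $A$, this contradicts (15).

*Final gaps.* When a coordinate is finished, its gap is no larger in absolute value than the change in the gap during the last block. By Lemma 3.4(a) and (b), this change has conditional mean and standard deviation $\tilde O(T^{-1/2})$. A union bound over blocks shows that it is at most $T^{-1/4}$ outside a negligible event. The gap has the same value at all later block boundaries and at time $T$. ∎

We now add up the risk. Let $\hat a=\mathbb E_T[a]$, and let $\Omega_2\subseteq\Omega_1$ be the event that
$$\|B\|^2\le CL/\epsilon\qquad\text{and}\qquad a,\ \hat a,\ \rho\ \text{ all equal }\ \hat\rho\,\big(1+\tilde O(1/\theta)\big). \tag{16}$$
For suitable constants, $\Omega_1\setminus\Omega_2$ is negligible. Indeed, given $\mathcal F_{t_0}$, we have $B\sim N(\beta_{t_0},S_{t_0}^{-1})$ and $a\sim N(\hat\rho,1/N_{t_0})$. By Jensen's inequality, $\hat a$ obeys the same Chernoff bounds as $a$. Finally, $0\le\rho-a\le\|b\|^2/(2a)=\tilde O(T^{-1/2})$, and $T^{-1/2}=\hat\rho/\theta$.

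*The failure event.* The realized regret is at most $2\rho T$. By Lemmas 3.3 and 3.5, its expectation on $\Omega_1^c$ is at most
$$2T\cdot T^{-1/3}\Pr\{\rho<T^{-1/3}\}+2T\sqrt{\mathbb E\rho^2}\;O(T^{-3/2})=O(1).$$
By the Cauchy–Schwarz inequality, $\mathbb E[Q_2;\Omega_1\setminus\Omega_2]=O(1)$ as well.

*The leading term.* The event $\Omega_1$ belongs to $\mathcal F_T$. Lemma 2.2 therefore gives
$$\mathbb E[\rho\,\Xi_T;\Omega_1]\le\sum_{i\ge2}\mathbb E\Big[\rho\lambda_i+\frac{\bar T}{\rho\lambda_i}+\frac{2\bar T\mu_i^2}\rho;\ \Omega_1\Big]. \tag{17}$$
Each integrand is at most $O(T)\{\rho+(1+\|\mu_T\|^2)/\rho\}$. The expression in braces has a bounded moment of order $3/2$. By Hölder's inequality, the event $\Omega_1\setminus\Omega_2$ contributes $O(1)$.

On $\Omega_2$, let $\delta=T^{-1/4}+L^c/\theta$, with $c$ a sufficiently large fixed number. Rank-one interlacing in (7), and inversion of (7), give
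$$\lambda_2\le\kappa\|S_T\|,\qquad \frac1{\lambda_r}\le\frac1{N_T}+\frac{(1+\|\bar x_T\|^2)\|S_T^{-1}\|}\kappa .$$
By Lemma 3.4, $\lambda_i=\kappa(1+O(\delta))$ for $i\ge2$.

To bound $\mu_i$, let $v=(1,\bar x_T)$. By (7), $P_Tv=N_T\|v\|^2v+(0,\kappa S_T\bar x_T)$. Taking the inner product with $e_i$, for $i\ge2$, gives
$$|e_i'v|\le\frac{\kappa\|S_T\bar x_T\|}{N_T-\lambda_i}=\tilde O(\theta^{-3/2}).$$
Moreover,
$$\sqrt\kappa\,\mu_T=\frac{\hat a}{\hat\rho}\sqrt\theta\,v+\Big(0,\ \beta_T-\frac{\hat a}{\hat\rho}\sqrt\theta\,\bar x_T\Big).$$
By (16) and Lemma 3.4, the last vector equals $(0,\beta_T-y_T)+\tilde O(1/\theta)$. Hence $\sqrt\kappa\,|\mu_i|=O(\delta)$.

We now have $\rho\lambda_i=\sqrt T(1+O(\delta))$ and $T\mu_i^2/\rho=O(\sqrt T\delta^2)$. Since $x+1/x=2+(x-1)^2/x$, each integrand in (17) is at most
$$2\sqrt T+O(\sqrt T\,\delta^2)=2\sqrt T+O(1)+o(1/\rho).$$
It follows that $\mathbb E[\rho\,\Xi_T/2;\Omega_1]\le n\sqrt T+O(1)$.

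*The fourth-order cost.* On $\Omega_2$, the vectors $U_t$ and $V$ are the projections of $(1,x_t)$ and $(1,b/a)$ onto the unit ball. Thus $\|U_t-V\|\le\|x_t-b/a\|$. By (8), (16) and Lemma 3.4,
$$\sqrt\theta\,(x_t-b/a)=\sqrt T\,w_t+y_{t-1}-B+o(1),$$
uniformly in $t$. Therefore
$$Q_2\le\frac{1+o(1)}{8\rho}\cdot\frac1T\sum_{t>t_0}\big(\sqrt T\,\|w_t\|+\|y_{t-1}-B\|+o(1)\big)^4. \tag{18}$$

Consider first the periods $t\le T/L$. Since $\epsilon^2\nu\ge1/400$, Lemma 3.4(a) and (16) give $\|y_{t-1}-B\|^2\le C\epsilon\nu L$. Hence
$$\frac1T\sum_{t_0<t\le T/L}\big(\|y_{t-1}-B\|+o(1)\big)^4\le C\epsilon^2\nu^2L\le C\epsilon^4\nu^3L .$$
By Minkowski's inequality and Lemma 3.4(a), these periods contribute at most $(\frac1{48}+C\epsilon)\nu^3L/\rho$ to (18).

For $t>T/L$, we have $w_t=0$ and $\|y_{t-1}-B\|\le\|\beta_T-B\|+o(1)$. These periods contribute at most $(1+\|\beta_T-B\|)^4/\hat\rho$. On $\Omega_1$, the conditional expectation of the numerator given $\mathcal F_T$ is $O(1)$. Also,
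$$\mathbb E[1/\hat\rho;\Omega_1]\le2m+O(T^{1/3-3})=O(1).$$
Their expected contribution is therefore $O(1)$.

Combining these estimates with (1) and Lemma 3.3, we obtain
$$\mathrm{Risk}(T,\mathrm{LFS})\le n\sqrt T+\Big(\frac1{48}+C\epsilon\Big)\nu^3mL+O(1).$$
The theorem follows because $L=\frac14\log T$, $\epsilon=r^{-1/3}/20$, and $\nu\le r(1+Ar^{-1/3})$. ∎

## 4. Conclusion

For the linear bandit on the unit sphere with a normal prior, we showed that the optimal Bayes risk exceeds $(r-1)\sqrt T$ by a term of exact order $\log T$. The coefficient of this term is $\mathbb E[1/\|Z\|]\,r^3/192$, up to a relative error of order $r^{-1/3}$. The constant arises as the least fourth-order cost of meeting the deadlines of Lemma 2.6.

Several questions remain open. We have not determined the exact coefficient for a fixed $r$, nor shown that the ratio in Corollary 3.2 converges. Apart from Theorem 2.1(a), our results let $T$ grow with $r$ fixed. Finally, the LFS policy uses the horizon and the normal model, and its guarantee concerns the Bayes risk. It would be interesting to obtain a second-order upper bound on the regret at each fixed parameter.

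## References

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Dani, V., T. P. Hayes, and S. M. Kakade. 2008. Stochastic linear optimization under bandit feedback. *Conference on Learning Theory*.

de la Peña, V. H., M. J. Klass, and T. L. Lai. 2004. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.

Gradina, I. 2026. Information–exploration duality under identification: sharp regret constants, probe-variance caps, and the alignment price of confounding. arXiv:2612.11287.

Keener, R. 1984. Second order efficiency in the sequential design of experiments. *Annals of Statistics* 12.

Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15.

Rusmevichientong, P., and J. N. Tsitsiklis. 2010. Linearly parameterized bandits. *Mathematics of Operations Research* 35.

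Schalkwijk, J. P. M., and T. Kailath. 1966. A coding scheme for additive noise channels with feedback, Part I. *IEEE Transactions on Information Theory* 12.

Singhvi, P., Y. Zou, and A. Bhattacharjee. 2026. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.

Stein, C. M. 1981. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Thompson, W. R. 1933. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.

Wang, K. 2026. Arm elimination is optimal for linear bandits. arXiv:2612.23457.

Weng, R. C., and M. Woodroofe. 2000. Integrable expansions for posterior distributions for multiparameter exponential families with applications to sequential confidence levels. *Statistica Sinica* 10.

Zhang, R., H. Hadiji, and R. Combes. 2025. Linear bandits on ellipsoids: minimax optimal algorithms. *Conference on Learning Theory*. arXiv:2502.17175.

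Zhu, Y., J. C. Duchi, and B. Van Roy. 2026. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

## Appendix A. Proof of Lemma 3.3

### A.1 Estimation Errors

The design matrix of epoch $k$ is $\sigma_kI+\ell_k'G_kG_k'$, where $\sigma_k=\ell_k\sin^2\phi_k/n$ and $0\le\ell_k'\le\ell_k$. Let $\chi_k$ be the squared norm of $\tilde Z_k-Z$ weighted by this matrix. Then $\chi_k$ is chi-square with $r$ degrees of freedom, independent of $Z$ and of the earlier epochs.

Put $\delta_k=\|\tilde Z_k-Z\|$, so that $\delta_0=\rho$. Since $\ell_k\alpha_k^2\ge r^2$,
$$\delta_k^2\le\frac{\chi_k}{\sigma_k}\le\frac{\chi_k}r\,\alpha_k\,(2\alpha_k+\rho+\delta_{k-1}). \tag{19}$$

We solve this recursion as follows. Suppose that $\Lambda\ge1$, $z_0=\rho$, and the nonnegative numbers $z_k$ satisfy $z_k^2\le\Lambda\alpha_k(2\alpha_k+\rho+z_{k-1})$. Then
$$z_k\le\Lambda\alpha_k+\tfrac14(2\alpha_k+\rho+z_{k-1}).$$
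Since $\alpha_{k-1}\le\sqrt2\,\alpha_k$, induction gives $z_k\le\rho+3\Lambda\alpha_k$. Substituting back yields
$$z_k^2\le7\Lambda^2\alpha_k(\rho+\alpha_k)\qquad(k\ge1). \tag{20}$$
By (19), this bound applies to $z_k=\mathbb E[\delta_k^4\mid Z]^{1/4}$ with $\Lambda=\sqrt2$. On the event $\{\max_k\chi_k\le L^2\}$, whose complement is negligible, it also applies to $z_k=\delta_k$ with $\Lambda=L^2$.

By (3), and by considering separately the cases $\delta_{k-1}\le\rho/2$ and $\delta_{k-1}>\rho/2$,
$$\sin^2\phi_k+\|G_k-V\|^2\le C\min\Big\{1,\ \frac{\alpha_k}\rho+\frac{\delta_{k-1}^2}{\rho^2}\Big\}. \tag{21}$$

### A.2 The Fourth-Order Cost

In epoch $k$, we have $1-U_t'V\le2\sin^2\phi_k+\|G_k-V\|^2$. For $k\ge2$, (20) and (21) give
$$\mathbb E\big[(1-U_t'V)^2\mid Z\big]\le C\alpha_k^2/\rho^2,$$
where the case $\alpha_k>\rho$ is trivial. The first epoch costs $O(1)$, and there are at most $CL$ epochs. Therefore
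$$\mathbb EQ_1\le Cm\sum_k\ell_k\alpha_k^2+O(1)\le Cm\,(r^2+\epsilon n^2\nu)L+O(1)\le C\epsilon\nu^3mL+O(1).$$

### A.3 The Event $\Omega_0$

Assume that $\rho\ge T^{-1/3}$. After discarding a negligible event, we may also assume that $\rho\le L$ and $\max_k\chi_k\le L^2$. Let $\alpha=n\nu L/\sqrt T$. For large $T$,
$$\frac{\epsilon T}{3\nu L}\le t_0\le\frac{\epsilon T}{\nu L}.$$
We estimate the two sums
$$\sigma=\sum_k\sigma_k,\qquad\Delta=\sum_k\ell_k\|G_k-V\|^2 .$$

Call epoch $k$ *early* if $\ell_k\le TL^{-10}$, and *late* otherwise. For $k\ge2$, the left side of (21) is at most $CL^4\alpha_k/\rho$, by (20). In early epochs, $\alpha_k=r/\sqrt{\ell_k}$. The early epochs therefore contribute $O(\sqrt T/(\rho L))+O(1)=o(\sqrt T/\rho)$ to each of $\sigma$ and $\Delta$.

If $\ell_k\ge TL^{-10}/2$, then $\alpha_{k-1}=\tilde O(T^{-1/2})$, and (20) gives $\delta_{k-1}=o(\rho)$. For these epochs,
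$$\sigma_k=(1+o(1))\,\frac{\ell_k\alpha_k}{n\rho}.$$
Since $\alpha\le\alpha_k\le\alpha+r/\sqrt{\ell_k}$ and $\sqrt{t_0}=o(\sqrt T)$, it follows that
$$\sigma=(1+o(1))\,\frac{t_0\alpha}{n\rho},\qquad\text{so}\qquad \frac\epsilon3-o(1)\le\frac{\rho\sigma}{\sqrt T}\le\epsilon+o(1). \tag{22}$$

For a late epoch, (3) and (19) give
$$\ell_k\|G_k-V\|^2\le\frac{4\ell_k\chi_{k-1}}{\rho^2\sigma_{k-1}}\le\frac{9n\chi_{k-1}}{\rho\,\alpha}.$$
There are $O(\log L)$ late epochs, so the corresponding variables $\chi_{k-1}$ sum to at most $CL$ outside a negligible event. Thus $\Delta\le C\sqrt T/(\nu\rho)$.

The matrix $P_{t_0}-\sigma I=P_0+\sum_k\ell_k'G_kG_k'$ is positive definite. Applying the expansion (2) to this matrix gives
$$\sum_{i\ge2}\big\{(\lambda_{t_0,i}-\sigma)+(\lambda_{t_0,1}-\lambda_{t_0,i})V_{t_0,i}^2\big\}\le\operatorname{tr}P_0+\Delta\le\frac{C\sqrt T}{\nu\rho},$$
and every term on the left is nonnegative. Consequently, $\lambda_{t_0,1}=(1+o(1))t_0$ and
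$$\sigma\le\lambda_{t_0,i}\le\sigma+\frac{C\sqrt T}{\nu\rho}\quad(i\ge2),\qquad \sum_{i\ge2}V_{t_0,i}^2\le\frac{CL}{\epsilon\rho\sqrt T}. \tag{23}$$

The variable $\sum_i\lambda_{t_0,i}(Z_{t_0,i}-\mu_{t_0,i})^2$ is chi-square with $r$ degrees of freedom, so it is at most $CL$ outside a negligible event. Together with (23), this gives $\hat\rho=\rho+\tilde O(T^{-1/2})$, which proves the first condition in the definition of $\Omega_0$.

The second condition follows from (22) and (23) once $A$ is so large that $C/\nu\le1/4$. For the third,
$$\kappa\sum_{i\ge2}\mu_{t_0,i}^2\le2\kappa\rho^2\sum_{i\ge2}V_{t_0,i}^2+\frac8\epsilon\sum_{i\ge2}\lambda_{t_0,i}(Z_{t_0,i}-\mu_{t_0,i})^2\le\frac{CL}\epsilon .$$
Taking $C_0$ to be this last constant completes the proof. ∎
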